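\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ep}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\sa}{\sigma}
\title{Sampling discretization and recovery of convex classes
under an entropy condition in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling discretization on convex symmetric classes of real functions, of finite or infinite dimension. Apart from a mild separability requirement, we assume only that the entropy numbers of the class in $L_p$ itself are $O(n^{-r})$ with $r>1$. No Nikol'skii inequality and no information on the uniform norm is needed. For $p=1$ we prove a weighted Marcinkiewicz-type inequality with $O(n)$ points and additive error $O(n^{-r})$. For $1\le p<\infty$ we deduce that $n$ function values allow nonlinear recovery in $L_p$ with error $O(n^{-r+1-1/p})$. The same bound holds for a bounded class whose Gelfand widths are $O(n^{-r})$. Thus, for rates $r>1$, function values are as powerful in $L_1$ as arbitrary linear measurements. The exponent and the restriction $r>1$ are sharp for all $1\le p<\infty$ under the entropy assumption, and for $1\le p\le2$ under the assumption on the widths.
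\end{abstract}

{\it Keywords and phrases}: Sampling discretization, sampling recovery, entropy numbers, Gelfand widths, change of density.

\section{Introduction}

Throughout, $(\Omega,\mu)$ is a probability space and $1\le p<\infty$. Functions are real, measurable and defined at every point of $\Omega$, and $\|f\|_p$ is the norm of $L_p=L_p(\Omega,\mu)$. For a set $F$ in a normed space $Y$, the entropy number $e_k(F,Y)$ is the infimum of those $t>0$ for which $2^k$ balls of $Y$ of radius $t$ cover $F$.

We call a nonempty set of functions $F$ a {\it convex class} if it is convex, symmetric about the origin, and has a countable subset $F_0$ such that every $f\in F$ is the pointwise limit of a sequence from $F_0$. The last requirement holds for every set of continuous functions on a compact subset of $\R^d$. It also holds for the unit ball of a separable Banach space of functions with continuous point evaluations. We consider two problems.

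{\bf The discretization problem for a class.} Find a small set of points $\xi^1,\dots,\xi^m\in\Omega$ and weights $\la_j\ge0$ such that a weighted discrete norm of $(f(\xi^j))_{j=1}^m$ is comparable with $\|f\|_p$ for all $f\in F$, up to a small additive error. For the unit ball of a finite-dimensional subspace this is the weighted Marcinkiewicz problem.

{\bf The power of function values.} The sampling numbers and the Gelfand widths of $F$ are
\begin{align*}
g_m(F,L_p)&:=\inf_{\xi^1,\dots,\xi^m}\ \inf_{\Phi:\R^m\to L_p}\ \sup_{f\in F}
\|f-\Phi(f(\xi^1),\dots,f(\xi^m))\|_p,\\
c_m(F,L_p)&:=\inf_{l_1,\dots,l_m}\sup\{\|f\|_p:\ f\in F,\ l_1(f)=\dots=l_m(f)=0\}.
\end{align*}
Here $\Phi$ is any map and the $l_j$ are any linear functionals on the span of $F$. Up to a factor of $2$, $c_m$ is the least error of recovery from $m$ linear measurements, and $c_m\le g_m$. Novak and Wo\'zniakowski \cite{NW} asked how much of the rate of decay can be lost in passing from $c_m$ to $g_m$.

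Known discretization theorems for infinite-dimensional classes rely on information about the uniform norm or on approximation by subspaces. We use the following condition, which concerns only the $L_p$ distances between elements of $F$.

{\bf The entropy condition.} For given $\al>1$, $n\in\N$ and $\sa>0$,
\begin{equation}\label{E}
e_k(F,L_p)\le \sa\,(n/k)^{\al},\qquad k\ge n.
\end{equation}

Our first result is a Marcinkiewicz-type theorem in $L_1$.

\begin{Theorem}\label{T1}
Let $\al>1$, and let a convex class $F\subset L_1$ satisfy \eqref{E} with $p=1$. For every $\ep\in(0,1)$ there are
$$
m\le C(\al)\,\ep^{-2}n
$$
points $\xi^j\in\Omega$ and weights $\la_j\ge0$ such that
\begin{equation}\label{M1}
\Bigl|\sum_{j=1}^m\la_j|f(\xi^j)|-\|f\|_1\Bigr|\le\ep\,(\|f\|_1+\sa),\qquad f\in F.
\end{equation}
\end{Theorem}

For $p>1$ a factor $n^{1-1/p}$ appears.

\begin{Theorem}\label{T2}
Let $1\le p<\infty$ and $\al>1$, and let a convex class $F\subset L_p$ satisfy \eqref{E}. There are $m\le C(\al)n$ points $\xi^j\in\Omega$ and weights $\la_j\ge0$ such that for all $f\in F$
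\begin{align}
\|f\|_p&\le C(\al)\,n^{1-1/p}\Bigl(\sum_{j=1}^m\la_j|f(\xi^j)|+\sa\Bigr),\label{M2}\\
\sum_{j=1}^m\la_j|f(\xi^j)|&\le 2\|f\|_p+3\sa.\label{M3}
\end{align}
In particular, $g_m(F,L_p)\le 2C(\al)\,n^{1-1/p}\sa$.
\end{Theorem}

The next two theorems answer the question of Novak and Wo\'zniakowski for convex classes in the range $1\le p\le2$.

\begin{Theorem}\label{T3}
Let $1\le p<\infty$, $r>1$, $\beta\in\R$ and $\psi(n):=n^{-r}(\log(n+1))^\beta$. Let $F$ be a convex class that is bounded in $L_p$.

{\rm (i)} If $e_n(F,L_p)=O(\psi(n))$ or $c_n(F,L_p)=O(\psi(n))$, then
$$
g_n(F,L_p)=O(n^{1-1/p}\psi(n)).
$$

{\rm (ii)} For $p=1$ the three estimates $e_n=O(\psi(n))$, $c_n=O(\psi(n))$ and $g_n=O(\psi(n))$ are equivalent. If $e_n(F,L_1)\asymp\psi(n)$, then
$$
g_n(F,L_1)\asymp c_n(F,L_1)\asymp\psi(n).
$$
\end{Theorem}

\begin{Theorem}\label{T4}
Let $1\le p<\infty$ and $r\ge1$. There is a convex class $F$ of continuous functions on the Cantor set, bounded in $L_p$, with the following properties. We have $e_n(F,L_p)=O(n^{-r})$, and also $c_n(F,L_p)=O(n^{-r})$ if $p\le2$. For all $m\ge1$,
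$$
g_m(F,L_p)\ge(2m)^{-r+1-1/p}\ \text{ if } r>1,\qquad g_m(F,L_p)\ge1\ \text{ if } r=1.
$$
\end{Theorem}

We now compare these results with earlier work.

{\bf Comment 1.1.} For an $n$-dimensional subspace with the Nikol'skii inequality $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$, Dai, Kosov and Temlyakov \cite{DKT}, building on Talagrand \cite{Ta}, discretized the $L_1$ norm with $C\ep^{-2}Kn\log n$ equally weighted points. They also obtained $C\ep^{-2}n\log n$ weighted points for an arbitrary subspace, and slightly larger bounds for $1<p<2$. Reis and Rothvoss \cite{RR} removed the logarithm from the weighted $L_1$ result. Dai and Kosov \cite{DK1,DK2} then obtained bounds linear in $n$ for $p\le2$, including equal weights under the Nikol'skii inequality.

The unit ball of an $n$-dimensional subspace satisfies \eqref{E} with $\al=2$ and an absolute constant $\sa$. Hence Theorem \ref{T1} contains the theorem of \cite{RR}, with the same dependence on $\ep$. For discretization on classes under entropy conditions in the uniform norm, see \cite{Te1}. In \cite[Comment 1.3]{DKT} the authors observe that a geometric characteristic of a subspace, its embedding dimension, has no evident bearing on the number of sample points. This led us to ask what geometric information does produce points.

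{\bf Comment 1.2.} Krieg and Ullrich \cite{KU} and Dolbeault, Krieg and Ullrich \cite{DKU} bounded sampling numbers in $L_2$ by linear widths, with no loss for rates above $1/2$. Linear widths are at most $(1+\sqrt n)c_n$, so the case $p=2$ of the statement on Gelfand widths in Theorem \ref{T3} follows from \cite{DKU}. For $p<2$ the factor $\sqrt n$ in this argument is already larger than the loss $n^{1-1/p}$ proved here. Our proof does not approximate $F$ by subspaces.

In the uniform norm, Ullrich \cite{U} proved $g_n\le Cne_n$ for convex sets. Theorem \ref{T2} is a counterpart of this for finite $p$. The coordinate volume ratio theorem of Rudelson and Vershynin \cite{RV} gives a recovery estimate of our type for $p=1$ when $\Omega$ has $O(n)$ points. Theorem \ref{T4} is a version of the standard examples based on Sobolev classes (see \cite{NW}), and we claim no novelty for its construction.

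{\bf Comment 1.3.} Our proofs show existence of the points and do not give an efficient construction. The recovery maps are nonlinear in general. For $p>2$ we do not know the best exponent under the assumption on Gelfand widths.

{\bf Comment 1.4.} The proof has four ingredients. First, we bound the number of points by the logarithm of a ratio of two volumes. The use of volumes of Minkowski differences is due to Reis and Rothvoss \cite{RR}, and the use of an upper and a lower barrier goes back to Batson, Spielman and Srivastava \cite{BSS}. Second, we construct a body for which this ratio is bounded independently of the ambient dimension. The construction needs entropy estimates for the polar of the class. Third, we derive those estimates from \eqref{E} by combining the discretization itself with the Euclidean duality theorem of \cite{AMS}. Fourth, for $p>1$ we prove a change of density lemma for convex sets, which plays the role that Lewis' theorem \cite{Le} plays for subspaces.

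Section \ref{vol} contains the volume estimates. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{p1} and \ref{pp}. In Section \ref{rec} we prove Theorems \ref{T3} and \ref{T4} and find the order of the sampling numbers in $L_1$ of classes with mixed smoothness $r>1$. The reduction to a finite set $\Omega$ is postponed to Section \ref{prel}. Outside Section \ref{rec}, the letter $C$ denotes constants that depend only on $\al$.

\section{Volume lemmas}\label{vol}

A {\it body} is a compact convex subset of $\R^N$ that is symmetric about the origin and has nonempty interior. We write $|K|$ for the volume, $K^\circ$ for the polar, $h_K(x):=\max_{y\in K}\langle x,y\rangle$ for the support function, and $\|x\|_K=h_{K^\circ}(x)$ for the norm with unit ball $K$. For vectors, $\|x\|_p$ is the usual norm of $\ell_p^N$ and $B_p^N$ is its unit ball. For $t\in[0,\infty)^N$ let $s(t)$ be the number of nonzero coordinates of $t$, and put
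$$
Z(t):=\prod_{i=1}^N[-t_i,t_i],\qquad D_t(x):=h_{Z(t)}(x)=\sum_{i=1}^Nt_i|x_i|,\qquad Z:=[-1,1]^N.
$$
The Brunn--Minkowski inequality implies that nonempty compact convex sets satisfy
\begin{equation}\label{BM}
|L|\,|U|\le\bigl|\tfrac12(L+U)\bigr|^2,\qquad |L|\le\bigl|\tfrac12(L-L)\bigr|.
\end{equation}
The Minkowski difference is $L\ominus Z(t):=\{x:\ x+Z(t)\subset L\}$. For a body $L$ it is compact, convex and symmetric, and if it is nonempty its support function is at most $h_L-D_t$.

Let $P_i$ be the projection that deletes the $i$th coordinate. For a body $L$ set
$$
\phi_i(L):=2\,\mathrm{vol}_{N-1}(P_iL)/|L|>0.
$$

\begin{Lemma}\label{L1}
For every body $L$ and $t\in[0,\infty)^N$,
$$
|L+Z(t)|\ge|L|\Bigl(1+\sum_it_i\phi_i(L)\Bigr),\qquad
|L\ominus Z(t)|\ge|L|\Bigl(1-\sum_it_i\phi_i(L)\Bigr).
$$
\end{Lemma}

\begin{proof}
The box $Z(t)$ is a sum of $N$ coordinate segments, which we add or subtract one at a time. Adding the $i$th segment to a convex set $L'\supset L$ lengthens every chord in that direction by $2t_i$. The volume therefore grows by at least $2t_i\mathrm{vol}_{N-1}(P_iL)$. Subtracting it from a convex set $L'\subset L$ shortens every such chord by at most $2t_i$, so the volume drops by at most $2t_i\mathrm{vol}_{N-1}(P_iL)$.
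\end{proof}

For a body $K$ define
$$
\Delta(K):=\log\frac{|K+Z|}{|K|}.
$$
In the next lemma this quantity takes the place of the dimension.

\begin{Lemma}\label{L2}
For every body $K\subset\R^N$ and $\ep\in(0,1)$ there is $\la\in[0,\infty)^N$ such that $s(\la)\le18\ep^{-2}\Delta(K)$ and
\begin{equation}\label{sel}
\bigl|D_\la(x)-\|x\|_1\bigr|\le\ep\,(\|x\|_1+h_K(x)),\qquad x\in\R^N.
\end{equation}
\end{Lemma}

\begin{proof}
Call a quadruple $(\tau,\nu,L,U)$ admissible if $0\le\tau\le1/\ep$, $\nu\in[0,\infty)^N$, the sets $L$ and $U$ are nonempty, compact, convex and symmetric, and
\begin{equation}\label{adm}
h_L\le h_K+D_\nu-(1-\ep)\tau h_Z,\qquad h_U\le h_K-D_\nu+(1+\ep)\tau h_Z.
\end{equation}
Adding these inequalities gives
\begin{equation}\label{incl}
\tfrac12(L+U)\subset K+\ep\tau Z\subset K+Z.
\end{equation}
Thus $L$ and $U$ are uniformly bounded. So is $\nu$, because $h_U\ge0$. By Blaschke's selection theorem the admissible quadruples form a compact set. Volume is continuous and $s(\nu)$ is lower semicontinuous, so
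$$
J:=|L|\,|U|\,(1+\ep^2/8)^{-s(\nu)}
$$
attains its maximum on this set. Fix a maximizer. Since $(0,0,K,K)$ is admissible, we have $J\ge|K|^2$. In particular, $L$ and $U$ are bodies.

We claim that
\begin{equation}\label{phi}
\phi_i(L)\le(1+\ep)\phi_i(U),\qquad i=1,\dots,N.
\end{equation}
Suppose that this fails for some $i$. Let $t$ have $i$th coordinate $\ep/(4\phi_i(U))$ and all other coordinates zero, and pass to the quadruple
$$
(\tau,\ \nu+t,\ L+Z(t),\ U\ominus Z(t)).
$$
By Lemma \ref{L1} it is admissible, and the product of the volumes is multiplied by more than
$$
\Bigl(1+\frac{(1+\ep)\ep}4\Bigr)\Bigl(1-\frac\ep4\Bigr)
=1+\frac{\ep^2}4-\frac{(1+\ep)\ep^2}{16}\ge1+\frac{\ep^2}8.
$$
Since $s(\nu+t)\le s(\nu)+1$, this contradicts maximality and proves \eqref{phi}.

Next we show that $\tau=1/\ep$. Otherwise, for small $\delta>0$ the quadruple
$$
(\tau+\delta,\ \nu,\ L\ominus(1-\ep)\delta Z,\ U+(1+\ep)\delta Z)
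$$
is admissible. Put $S:=\sum_i\phi_i(U)>0$. By Lemma \ref{L1} and \eqref{phi}, the value of $J$ is multiplied by at least
$$
(1-(1-\ep^2)\delta S)(1+(1+\ep)\delta S).
$$
This exceeds $1$ for small $\delta$, again a contradiction.

With $\tau=1/\ep$, the inequalities \eqref{adm} and $h_L,h_U\ge0$ give
$$
|D_\nu-\ep^{-1}h_Z|\le h_K+h_Z.
$$
This is \eqref{sel} for $\la:=\ep\nu$. Finally, \eqref{BM} and \eqref{incl} give $|L||U|\le|K+Z|^2$. Together with $J\ge|K|^2$ this yields $s(\nu)\log(1+\ep^2/8)\le2\Delta(K)$, and $\log(1+\ep^2/8)\ge\ep^2/9$.
\end{proof}

We now construct bodies with small $\Delta(K)$. The estimate does not depend on $N$.

\begin{Lemma}\label{L3}
Let $\al>1$, $n\in\N$, and let $Q\subset\R^N$ be a body. Suppose that for each $j=0,1,\dots$ the cube $Z$ is covered by $2^{2^jn}$ translates of $2^{-j\al}Q$. Then there is a body $K\subset CQ$ with $\Delta(K)\le Cn$.
\end{Lemma}

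\begin{proof}
Consider the bodies $Z_j:=Z\cap2^{-j\al}Q$. For every compact convex symmetric set $L$ and every $a>0$,
\begin{equation}\label{cell}
|L+aZ|\le2^{2^jn}\,|L+aZ_j|.
\end{equation}
Indeed, $Z$ is a union of at most $2^{2^jn}$ nonempty cells $T=Z\cap(z+2^{-j\al}Q)$. Each cell satisfies $\frac12(T-T)\subset Z_j$. The second inequality of \eqref{BM}, applied to $L+aT$, gives $|L+aT|\le|L+aZ_j|$. Summing over the cells proves \eqref{cell}.

Put $\theta:=(1+\al)/2$ and $\tau_j:=2^{j\theta}$, and choose $M\ge1$ with $\tau_M\ge N$. Define
$$
K:=\sum_{j=0}^M\tau_jZ_j,\qquad v(t_0,\dots,t_M):=\log\Bigl|\sum_{j=0}^Mt_jZ_j\Bigr|.
$$
Since $\theta<\al$, we have $K\subset CQ$.

On $[0,\infty)^{M+1}\setminus\{0\}$ the function $e^v$ is a positive homogeneous polynomial of degree $N$, by Minkowski's theorem. The function $v$ is concave there, by the Brunn--Minkowski inequality. Let $d_j\ge0$ be its partial derivatives at $\tau=(\tau_0,\dots,\tau_M)$. Euler's identity gives $\sum_j\tau_jd_j=N$, so $d_M\le1$.

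Let $u_0,\dots,u_M$ be the coordinate vectors. For $j<M$ we use $Z_j\subset Z$ and apply \eqref{cell} with index $j+1$, with $L=\sum_{i\ne j}\tau_iZ_i$ and $a=\tau_j$. Together with concavity this gives
$$
v(\tau)\le2^{j+1}n+v\bigl(\tau+\tau_j(u_{j+1}-u_j)\bigr)
\le2^{j+1}n+v(\tau)+\tau_j(d_{j+1}-d_j).
$$
Hence $d_j-d_{j+1}\le2^{j+1}n/\tau_j$. Since $\theta>1$, summation gives $d_0\le Cn$. Applying \eqref{cell} with $j=0$ and using concavity once more, we obtain
$$
\log|K+Z|\le n+v(\tau+u_0)\le n+v(\tau)+d_0\le\log|K|+Cn.\qedhere
$$
\end{proof}

\section{The case $p=1$: proof of Theorem \ref{T1}}\label{p1}

{\bf Step 1. Reduction to a finite set.} For $W\subset\R^N$ we understand condition \eqref{E} with $\ell_p^N$ in place of $L_p$. The following lemma is proved in Section \ref{prel}.

\begin{Lemma}\label{L4}
Let $1\le p<\infty$, let a convex class $F$ satisfy \eqref{E}, and let $\eta\in(0,1)$. There are points $\omega_1,\dots,\omega_N\in\Omega$ and a compact convex symmetric set $W\subset\R^N$ with the following properties.

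{\rm (a)} $W$ satisfies \eqref{E} with the same $\al$ and $\sa$, and with an integer $n'\le C(\al)n$ in place of $n$.

{\rm (b)} Suppose that $\la\in[0,\infty)^N$ satisfies $D_\la(y)\le2(\|y\|_p+\sa)$ for all $y\in W$. Then for each $f\in F$ there is $y\in W$ such that
$$
\bigl|\|y\|_p-\|f\|_p\bigr|\le\eta\sa,\qquad
\Bigl|D_\la(y)-N^{-1/p}\sum_{i=1}^N\la_i|f(\omega_i)|\Bigr|\le\eta\sa.
$$
\end{Lemma}

{\bf Step 2. Discretization under a dual condition.} For a body $W\subset\R^N$, let $e_k^*(W)$ be the least $t$ for which $2^k$ translates of $tW^\circ$ cover $Z$. Set
$$
A(W):=\sup_{k\ge1}k^\al e_k(W,\ell_1^N),\qquad A^*(W):=\sup_{k\ge1}k^\al e_k^*(W).
$$
Both numbers are finite, because entropy numbers decay exponentially in a fixed finite dimension.

\begin{Lemma}\label{L5}
For every body $W\subset\R^N$, $n\in\N$ and $\ep\in(0,1)$ there is $\la\in[0,\infty)^N$ with $s(\la)\le C\ep^{-2}n$ and
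$$
\bigl|D_\la(x)-\|x\|_1\bigr|\le\ep\bigl(\|x\|_1+A^*(W)\,n^{-\al}\|x\|_W\bigr),\qquad x\in\R^N.
$$
\end{Lemma}

\begin{proof}
The body $Q:=A^*(W)n^{-\al}W^\circ$ satisfies the assumption of Lemma \ref{L3}. We get a body $K$ with $\Delta(K)\le Cn$ and $h_K\le CA^*(W)n^{-\al}\|\cdot\|_W$, where we may take $C\ge1$. Now apply Lemma \ref{L2} with $\ep/C$ in place of $\ep$.
\end{proof}

{\bf Step 3. Duality.} We need two known results. The first is the theorem of Artstein, Milman and Szarek.

\begin{Theorem}[\cite{AMS}]\label{AMS}
There are absolute constants $a>0$ and $b\in\N$ with the following property. If a body $T\subset\R^m$ is covered by $M$ translates of $\rho B_2^m$, then $B_2^m$ is covered by $M^b$ translates of $a\rho T^\circ$.
\end{Theorem}

The second is Sch\"utt's estimate \cite{Sc}:
\begin{equation}\label{Sch}
e_k(B_1^m,\ell_p^m)\le C_p\begin{cases}
\Bigl(\dfrac{\log(em/(k+1))}{k+1}\Bigr)^{1-1/p},&0\le k<m,\\[3mm]
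2^{-k/m}\,m^{1/p-1},&k\ge m.\end{cases}
\end{equation}
In particular, $e_k(B_1^m,\ell_2^m)\le C\sqrt m/k$ for $1\le k<m$.

\begin{Lemma}\label{L6}
For $\al>1$ and every body $W\subset\R^N$ we have $A^*(W)\le CA(W)$.
\end{Lemma}

\begin{proof}
By homogeneity we may assume that $A(W)=1$. Write $A^*:=A^*(W)$. Two balls of radius $1$ cover $W$, and hence every segment $[-x,x]\subset W$. It follows that $W\subset2B_1^N$, that is, $Z\subset2W^\circ$. So $e_j^*(W)\le2$ for all $j$.

Let $k,R\in\N$. The constants below do not depend on $k$ or $R$. Apply Lemma \ref{L5} with $n=Rk$ and $\ep=1/2$, and put $t:=A^*(Rk)^{-\al}$. Choose an integer $m$ with $m\ge s(\la)$ and $k<m\le CRk$. Let $S:\R^N\to\R^m$ map $x$ to the list of the numbers $\la_ix_i$ with $\la_i\ne0$, completed by zeros. Then
\begin{equation}\label{two}
\|Sx\|_1\le\tfrac32\|x\|_1+\tfrac t2\|x\|_W,\qquad
\|x\|_1\le2\|Sx\|_1+t\|x\|_W.
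\end{equation}

The set $W$ is a union of $2^k$ subsets of $\ell_1$ diameter at most $2k^{-\al}$. By the first inequality in \eqref{two}, their images have $\ell_1$ diameter at most $3k^{-\al}+t$. Covering each image by means of \eqref{Sch}, we cover $SW$ by $2^{2k}$ Euclidean balls of radius
$$
\rho:=C(k^{-\al}+t)\sqrt m/k.
$$
The body $T:=SW+\rho B_2^m$ is therefore covered by $2^{2k}$ balls of radius $2\rho$. Since $SW\subset T$, we have $S^{\top}T^\circ\subset W^\circ$. By Theorem \ref{AMS}, the set $S^{\top}B_2^m$ is covered by $2^{2bk}$ translates of $2a\rho W^\circ$.

The second inequality in \eqref{two} gives $\|x\|_1\le2\sqrt m\|Sx\|_2+t\|x\|_W$. In terms of support functions this says that
$$
Z\subset2\sqrt m\,S^{\top}B_2^m+tW^\circ.
$$
Consequently,
$$
e^*_{2bk}(W)\le4a\sqrt m\,\rho+t\le CR(k^{-\al}+t)=Ck^{-\al}(R+A^*R^{1-\al}).
$$
For $j\ge2b$ we use this with $k=\lfloor j/(2b)\rfloor$, and for $j<2b$ we use $e_j^*(W)\le2$. The result is
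$$
A^*\le C(R+A^*R^{1-\al}).
$$
Since $\al>1$, we can choose $R=R(\al)$ with $CR^{1-\al}\le1/2$. As $A^*$ is finite, we get $A^*\le2CR$.
\end{proof}

{\bf Step 4. Localization.} We can now prove the theorem for finite sets.

\begin{Lemma}\label{L7}
Let a compact convex symmetric set $W\subset\R^N$ satisfy \eqref{E} with $p=1$, and let $\ep\in(0,1)$. There is $\la\in[0,\infty)^N$ with $s(\la)\le C\ep^{-2}n$ and
$$
\bigl|D_\la(y)-\|y\|_1\bigr|\le\ep(\|y\|_1+\sa),\qquad y\in W.
$$
\end{Lemma}

\begin{proof}
For small $\delta\in(0,1)$ we have $e_k(W+\delta B_1^N,\ell_1^N)\le2\sa(n/k)^\al$ for all $k\ge n$. For large $k$ this follows from the exponential decay of $e_k(W+B_1^N,\ell_1^N)$. For the finitely many remaining $k$ it follows from \eqref{E} by taking $\delta$ small.

Consider the body $G:=(W+\delta B_1^N)\cap\sa B_1^N$. For $k<n$ we have $e_k(G,\ell_1^N)\le\sa$. Thus $A(G)\le2\sa n^\al$, and Lemma \ref{L6} gives $A^*(G)n^{-\al}\le C\sa$. Moreover,
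$$
\sa\|y\|_G\le\max(\sa,\|y\|_1),\qquad y\in W.
$$
It remains to apply Lemma \ref{L5} to $G$ with $\ep/(1+C)$ in place of $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $W$ from Lemma \ref{L4} with $p=1$ and $\eta=\ep/6$. Apply Lemma \ref{L7} to $W$, with $n'$ and $\ep/2$ in place of $n$ and $\ep$. The resulting $\la$ has $s(\la)\le C\ep^{-2}n$ and satisfies the assumption in Lemma \ref{L4}(b). We use the points $\omega_i$ with $\la_i\ne0$ and the weights $\la_i/N$. For $f\in F$ the left side of \eqref{M1} is then at most
$$
2\eta\sa+\frac\ep2(\|f\|_1+\eta\sa+\sa)\le\ep(\|f\|_1+\sa).\qedhere
$$
\end{proof}

\section{The case $1<p<\infty$: proof of Theorem \ref{T2}}\label{pp}

For $p=1$, inequalities \eqref{M2} and \eqref{M3} follow from Theorem \ref{T1} with $\ep=1/2$. We reduce the case $p>1$ to the case $p=1$. Let $p'$ denote the conjugate exponent.

{\bf Step 1p. The envelope.} Summability of the entropy numbers of a convex set forces a pointwise bound. The proof uses the volume argument of Carl and Triebel \cite{CT} for eigenvalues.

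\begin{Lemma}\label{L8}
Let $1\le p<\infty$, and let $G$ be a convex symmetric subset of $L_p$ or of $\ell_p^N$. For all $f_1,\dots,f_M\in G$,
$$
\Bigl\|\max_{i\le M}|f_i|\Bigr\|_p\le2\sum_{k=1}^\infty e_k(G),
$$
where the entropy numbers are taken in the same space.
\end{Lemma}

\begin{proof}
We use integral notation in both cases. Choose $h\ge0$ with $\|h\|_{p'}\le1$ and $\int h\max_i|f_i|=\|\max_i|f_i|\|_p$. Partition the domain into measurable sets $\Omega_i$ such that the maximum equals $|f_i|$ on $\Omega_i$. The operator
$$
Uf:=\Bigl(\int_{\Omega_i}fh\operatorname{sign}f_i\Bigr)_{i=1}^M
$$
maps into $\ell_1^M$ with norm at most $1$. Let $T$ be the $M\times M$ matrix with columns $Uf_i$. Then
$$
\operatorname{tr}T=\Bigl\|\max_i|f_i|\Bigr\|_p,\qquad T(B_1^M)\subset U(G),
$$
the inclusion being a consequence of convexity and symmetry.

Let $z_1,\dots,z_M$ be the eigenvalues of $T$, in order of decreasing modulus. Fix $k\le M$. By the real Schur decomposition, $T$ has an invariant subspace $E$ of dimension $d\in\{k,k+1\}$ on which all eigenvalues have modulus at least $|z_k|$. Put $B:=B_1^M\cap E$ and let $t>e_k(G)$. The set $T(B)\subset E$ is covered by $2^k$ translates of $tB_1^M$. By the second inequality of \eqref{BM}, each translate meets $E$ in a set of $d$-dimensional volume at most $t^d\mathrm{vol}_d(B)$. Hence $|z_k|^d\le2^kt^d$, and so $|z_k|\le2e_k(G)$. Summation over $k$ bounds the trace.
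\end{proof}

{\bf Step 2p. Change of density.} The next lemma provides a Nikol'skii-type inequality, with an additive term, for a suitable density.

\begin{Lemma}\label{L9}
Let $1<p<\infty$, and let a compact convex symmetric set $W\subset\R^N$ satisfy \eqref{E}. There is $h\in[0,\infty)^N$ with $\|h\|_{p'}=1$ such that
$$
\|y\|_p\le Cn^{1-1/p}(D_h(y)+\sa),\qquad y\in W.
$$
\end{Lemma}

\begin{proof}
We may assume that $W\ne\{0\}$. The set $\Sigma:=\{h\ge0:\|h\|_{p'}=1\}$ is homeomorphic to a simplex. For $h\in\Sigma$ put $W_h:=\{y\in W:\ D_h(y)\le\sa\}$ and
$$
\rho_i(h):=\max_{y\in W_h}|y_i|=\max_{y\in W}\frac{|y_i|}{\max(1,D_h(y)/\sa)}.
$$
The last expression shows that the vector $\rho(h)$ is nonzero and depends continuously on $h$. Thus
$$
h\mapsto\bigl((\rho_i(h)/\|\rho(h)\|_p)^{p-1}\bigr)_{i=1}^N
$$
is a continuous map of $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $h$. Write $\rho:=\rho(h)$.

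Coordinatewise multiplication by $h$ is a contraction from $\ell_p^N$ to $\ell_1^N$, and it maps $W_h$ into $\sa B_1^N$. Therefore
$$
e_k(hW_h,\ell_1^N)\le\sa\min(1,(n/k)^\al),\qquad k\ge1.
$$
For each $i$ choose an element of $W_h$ at which $\rho_i$ is attained, and apply Lemma \ref{L8} in $\ell_1^N$ to the images of these elements. By the fixed point equation,
$$
\|\rho\|_p=\sum_ih_i\rho_i\le2\sa\sum_{k\ge1}\min(1,(n/k)^\al)\le Cn\sa.
$$
For $y\in W_h$ we obtain
$$
\|y\|_p^p\le\sum_i\rho_i^{p-1}|y_i|=\|\rho\|_p^{p-1}D_h(y)\le(Cn)^{p-1}\sa^p.
$$
For an arbitrary $y\in W$, apply this to $y/\max(1,D_h(y)/\sa)$.
\end{proof}

{\bf Step 3p. Conclusion.} Take $W$ from Lemma \ref{L4} with $\eta=1/3$, and let $h$ be given by Lemma \ref{L9}, with $n'$ in place of $n$. The set $hW$ satisfies \eqref{E} in $\ell_1^N$ with the parameters $\al$, $n'$ and $\sa$. Lemma \ref{L7} with $\ep=1/2$ gives a vector $\nu$ of weights for $hW$, with $s(\nu)\le Cn$. Put $\la_i:=\nu_ih_i$. For $y\in W$ we have
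$$
D_h(y)\le2D_\la(y)+\sa,\qquad D_\la(y)\le\tfrac32D_h(y)+\tfrac12\sa\le2(\|y\|_p+\sa).
$$
The first inequality and Lemma \ref{L9} give $\|y\|_p\le Cn^{1-1/p}(D_\la(y)+\sa)$. The second allows us to use Lemma \ref{L4}(b). This transfers both estimates to $F$ and proves \eqref{M2} and \eqref{M3}, with the points $\omega_i$ for which $\la_i\ne0$ and the weights $N^{-1/p}\la_i$.

To bound $g_m$, let $\Phi$ assign to the data of $f\in F$ any $g\in F$ with the same values at these points. The function $(f-g)/2$ belongs to $F$ and vanishes at the points. By \eqref{M2}, $\|f-g\|_p\le2C(\al)n^{1-1/p}\sa$. This completes the proof of Theorem \ref{T2}.\qed

\section{Discretization and recovery}\label{rec}

We use Carl's inequality \cite{Ca}: for every $s>0$ and $n\ge1$,
\begin{equation}\label{Carl}
n^se_n(F,L_p)\le C(s)\max_{0\le k<n}(k+1)^sc_k(F,L_p).
\end{equation}
It is usually stated for operators between Banach spaces. To obtain the present form, apply it to the absolutely convex hulls of finite subsets of $F$. These determine the entropy numbers of $F$ up to a factor of $2$, and all linear functionals are continuous on their spans. In this section constants may depend on $F$, $p$, $r$ and $\beta$.

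\begin{proof}[Proof of Theorem \ref{T3}]
Put $s:=r+1$. Then $k^s\psi(k)\le Cn^s\psi(n)$ for $k\le n$. Since $F$ is bounded, \eqref{Carl} shows that $c_n=O(\psi(n))$ implies $e_n=O(\psi(n))$.

Suppose that $e_n=O(\psi(n))$ and fix $1<\al<r$. For $k\ge n$ we have $\psi(k)\le C\psi(n)(n/k)^\al$. So \eqref{E} holds for every $n$ with $\sa=C\psi(n)$. Theorem \ref{T2} and the monotonicity of $g_m$ give (i). The equivalence in (ii) follows, because $c_n\le g_n$.

Now let $p=1$ and $e_n\asymp\psi(n)$. We already know that $c_n\le g_n\le C\psi(n)$. Apply \eqref{Carl} with $Rn$ in place of $n$, where $R\in\N$, and treat the indices $k<n$ and $k\ge n$ separately. This gives
$$
(Rn)^s\psi(Rn)\le Cn^s\psi(n)+C(Rn)^sc_n
$$
with $C$ independent of $R$. The left side is at least $c\sqrt R\,n^s\psi(n)$, with $c>0$ independent of $R$ and $n$. For a large fixed $R$ the first term on the right can be absorbed, and we get $c_n\ge c'\psi(n)$ with $c'>0$.
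\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\Omega=\{0,1\}^{\N}$ with the uniform product measure. Let $E_j$ be the operator of averaging over the $2^j$ cylinders of level $j$. Put $d_0:=E_0$ and $d_j:=E_j-E_{j-1}$ for $j\ge1$. Let $F$ consist of the functions that depend on finitely many coordinates and satisfy
$$
\|d_jf\|_1\le2^{1-jr},\qquad j\ge0.
$$
Put $\gamma:=r-1+1/p>0$.

{\it Upper estimates.} Let $s_k$ stand for $e_k$ or, if $p\le2$, for $c_k$. In both cases $s_k(B_1^m,\ell_p^m)$ satisfies the bound \eqref{Sch}. For $c_k$ this is the theorem of Garnaev and Gluskin \cite{GG} when $p=2$, and it follows by H\"older's inequality when $p<2$.

The function $d_jf$ depends linearly on $f$ and is constant on the cylinders of level $j$. Let $x$ be the vector of its values divided by $2^j$. Then $\|x\|_1\le2^{1-jr}$ and $\|d_jf\|_p=2^{j(1-1/p)}\|x\|_p$. Hence $F$ is bounded in $L_p$, and for integers $k_j\ge0$ with finite sum $k$,
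\begin{equation}\label{sum}
s_k(F,L_p)\le2\sum_{j\ge0}2^{-j\gamma}s_{k_j}(B_1^{2^j},\ell_p^{2^j}).
\end{equation}
Given $l\in\N$, choose
$$
k_j:=2^j\lceil(r+1)(l-j)+1\rceil\ \ (j\le l),\qquad
k_j:=\lfloor2^{l-(j-l)\gamma/2}\rfloor\ \ (j>l).
$$
Then $k\le C2^l$. By \eqref{Sch}, the $j$th term of \eqref{sum} is at most $C2^{-lr}2^{-(l-j)}$ for $j\le l$, and at most $C2^{-lr}(j-l)2^{-(j-l)\gamma/2}$ for $j>l$. Therefore $s_n(F,L_p)=O(n^{-r})$.

{\it Lower estimates.} If $f\in F$ vanishes at the sample points, then $f$ and $-f$ have the same data, so every recovery map has error at least $\|f\|_p$. For a cylinder $I$ of level $j$ we have $\|d_i\chi_I\|_1=2^{-j}$ for $i\le j$ and $d_i\chi_I=0$ for $i>j$.

Given $m$ points, choose $j$ with $m<2^j\le2m$ and a cylinder $I$ of level $j$ that contains none of them. The function $2^{-j(r-1)}\chi_I$ belongs to $F$ and has norm $2^{-j\gamma}\ge(2m)^{-\gamma}$.

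For $r=1$, surround the distinct sample points by disjoint cylinders $I_\nu$ of distinct large levels, and put $f:=1-\sum_\nu\chi_{I_\nu}$. Then $\|d_0f\|_1\le1$, and $\|d_if\|_1\le\sum_{j\ge i}2^{-j}=2^{1-i}$ for $i\ge1$. Thus $f\in F$. It vanishes at the points, and its norm can be made arbitrarily close to $1$.
\end{proof}

{\bf Mixed smoothness.} Let $\mathbf W^r_q$ and $\mathbf H^r_q$ be the classes of real periodic functions of $d$ variables with bounded mixed derivative and bounded mixed difference, as defined in \cite{DTU,Te2}. For $r>1$ they are convex classes of continuous functions. Temlyakov's estimates of their entropy numbers (see \cite[Chapter 7]{Te2} and \cite[Chapter 6]{DTU}) give, for $r>1$,
\begin{align*}
e_n(\mathbf W^r_q,L_1)&\asymp n^{-r}(\log n)^{(d-1)r},&&1<q<\infty,\\
e_n(\mathbf H^r_q,L_1)&\asymp n^{-r}(\log n)^{(d-1)(r+1/2)},&&1\le q\le\infty.
\end{align*}
Theorem \ref{T3}(ii) turns these into exact orders of sampling numbers.

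\begin{Corollary}
Let $r>1$. Then, for $n\ge2$,
\begin{align*}
g_n(\mathbf W^r_q,L_1)&\asymp n^{-r}(\log n)^{(d-1)r},&&1<q<\infty,\\
g_n(\mathbf H^r_q,L_1)&\asymp n^{-r}(\log n)^{(d-1)(r+1/2)},&&1\le q\le\infty.
\end{align*}
\end{Corollary}

The interesting range is $q<2$, where passing through recovery in $L_2$ loses a power of $n$. For $d\ge2$ the sparse grid estimates in \cite[Chapter 5]{DTU} have larger powers of the logarithm.

{\bf Comment 5.1.} Under the assumptions of Theorem \ref{T1} there is a linear cubature formula with $m\le C(\al)n$ knots and error at most $\sa$ on $F$. Indeed, \eqref{M1} with $\ep=1/2$ gives
$$
\sup_{f\in F}\ \min_{|a_j|\le2\la_j}\Bigl(\int_\Omega f\,d\mu-\sum_{j=1}^ma_jf(\xi^j)\Bigr)\le\sa.
$$
By the minimax theorem one vector $(a_j)$ serves all $f\in F$, and symmetry gives the bound for the absolute value.

{\bf Comment 5.2.} Convexity cannot be dropped. Let $f_1,f_2,\dots$ have disjoint supports and unit norms in $L_1$. The set of the functions $\pm(\log(j+1))^{-r}f_j$ has $e_n=O(n^{-r})$. Any $m$ points miss one of the first $m+1$ supports, so $g_m\ge(\log(m+2))^{-r}$.

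\section{Proof of Lemma \ref{L4}}\label{prel}

The only earlier result that we use here is Lemma \ref{L8}. Put $\gamma:=\eta/6$. For $\delta>0$ define the measurable function
$$
\rho_\delta:=\sup\{|f-g|:\ f,g\in F_0,\ \|f-g\|_p\le2\delta\}.
$$
The functions $(f-g)/2$ occurring here belong to the convex symmetric set $\{u\in F:\|u\|_p\le\delta\}$. By Lemma \ref{L8} and monotone convergence,
$$
\|\rho_\delta\|_p\le4\sum_{k\ge1}\min(\delta,e_k(F,L_p)).
$$
Since $\al>1$, the right side tends to zero with $\delta$. Fix $\delta$ such that $\rho:=\rho_\delta$ satisfies $\|\rho\|_p\le\gamma\sa$, and remove from $\Omega$ the null set on which $\rho$ is infinite.

By \eqref{E}, the set $F_0$ has a finite $2\delta$-net $f_1,\dots,f_M\in F_0$ in $L_p$. For each $f\in F$ there is $l\le M$ such that
\begin{equation}\label{pt}
|f(\omega)-f_l(\omega)|\le\rho(\omega),\qquad\omega\in\Omega.
\end{equation}
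For $f\in F_0$ this follows from the definition of $\rho$. For a general $f$, take a sequence in $F_0$ that converges to it pointwise, and pass to a subsequence on which $l$ is constant.

Let $G$ be the sum of the absolutely convex hull of $f_1,\dots,f_M$ and the segment $[-\rho/\gamma,\rho/\gamma]$. The hull is contained in $F$, and the segment has half-length at most $\sa$. Hence, for $k\ge2n$,
\begin{equation}\label{eG}
e_k(G,L_p)\le e_{\lfloor k/2\rfloor}(F,L_p)+2^{-\lfloor k/2\rfloor}\sa\le C\sa(n/k)^\al.
\end{equation}

Let $X$ be the finite-dimensional span of $G$. For independent points $\omega_i$ with distribution $\mu$, put $V_Ng:=N^{-1/p}(g(\omega_i))_{i=1}^N$. Almost surely, the seminorms $\|V_Ng\|_p$ vanish on the functions of $X$ that are zero almost everywhere. By the law of large numbers they also converge, almost surely, to $\|g\|_p$ on a countable dense subset of $X$. In finite dimension this implies uniform convergence on the unit sphere of $X$ modulo null functions. We can therefore fix $N$ and the points so that $V:=V_N$ satisfies
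$$
\|Vg\|_p\le2\|g\|_p\quad(g\in X),\qquad
\bigl|\|Vf_l\|_p-\|f_l\|_p\bigr|\le\gamma\sa\quad(l\le M).
$$

Set $W:=VG$. Then $e_k(W,\ell_p^N)\le4e_k(G,L_p)$, and \eqref{eG} gives (a) with a suitable $n'\le C(\al)n$.

Let $\la$ be as in (b). The vector $z:=V(\rho/\gamma)$ belongs to $W$ and has $\|z\|_p\le2\sa$, so $D_\la(z)\le6\sa$. Given $f\in F$, take $l$ from \eqref{pt} and put $y:=Vf_l$. Then
$$
\bigl|\|y\|_p-\|f\|_p\bigr|\le\gamma\sa+\|\rho\|_p\le\eta\sa,\qquad
|D_\la(y)-D_\la(Vf)|\le\gamma D_\la(z)\le\eta\sa.
$$
This proves (b).\qed

\end{document}
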